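\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{State Estimation over Worst-Case Erasure Channels:\\A Feedback Gap that No Alphabet Closes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-state erasure channels with a $q$-ary input are considered. The gap between their zero-error capacities with and without feedback is known to be at most the topological entropy of the channel, which is of order $1/\ln q$. For prime powers $q$, Reed--Solomon codes reduce this bound to order $1/q$. It is shown that no general bound can be smaller by more than a logarithmic factor: a seven-state channel has a gap of order at least $1/(q\ln q)$, for every $q$ and for arbitrary codes of any length. Moreover, for each rational $\alpha\ge1$, a channel is constructed whose gap is $q^{-\alpha+o(1)}$ along the powers of two. Consequently, for the worst fixed channels, packets of $(1+o(1))\log_2(1/\epsilon)$ bits are necessary and sufficient to bring the threshold for bounded linear state estimation within $\epsilon$ of the feedback capacity.
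\end{abstract}

\section{Introduction}

Whether the state of an unstable linear system can be tracked with bounded error over a noisy link is governed by the zero-error capacity $C_0$ of the link \cite{matveev,nair}. Saberi, Farokhi and Nair \cite{source} studied the channel that erases at most $d$ symbols in each sliding window of length $n$. They later allowed the erasures to be generated by any strongly connected finite-state machine \cite{tac}. Their bounds are
\begin{align}
1-\tau-h_{ch}\;\le\; C_0\;\le\; C_{0f}=1-\tau, \label{known}
\end{align}
where $C_{0f}$ is the zero-error feedback capacity, $\tau$ is the largest long-run fraction of erasures, and $h_{ch}$ is the topological entropy of the machine. In units of $q$-ary symbols, $h_{ch}=\ln\lambda/\ln q$ with $\lambda$ independent of $q$. The two sides therefore meet as $q\to\infty$, as noted in \cite{source}, but only at a rate inversely proportional to the packet length.

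This raises the question of how much of the term $h_{ch}$ is needed. For a single window length, none of it is needed once $q$ is a large prime power, because a maximum distance separable (MDS) code attains $1-d/n$. Large fields likewise yield optimal convolutional and streaming codes for sliding-window erasures \cite{tomas,fong}. One might therefore expect a large enough alphabet to make feedback useless on every finite-state erasure channel.

In this paper, that expectation is shown to be false, and the possible improvement of \eqref{known} is determined up to a logarithmic factor. For prime powers $q$, the term $h_{ch}$ can be replaced by $O(1/q)$ (Proposition~\ref{prop:rs}). This is a direct use of Reed--Solomon codes. The main results concern what remains. If the erasures are limited to $\delta n+B$ in windows of \emph{every} length $n$, and $B\ge3$, then all codes lose order $1/(q\ln q)$ for every $q$ (Theorem~\ref{thm:awe}). If $B<2$, nothing is lost over large fields (Theorem~\ref{thm:chain}). Next, for each rational $\alpha\ge1$, a finite-state channel is given whose loss lies between constant multiples of $q^{-\alpha}/\ln q$ and $q^{-\alpha}$ when $q$ is a power of two (Theorems~\ref{thm:creditup} and~\ref{thm:creditlow}). These bounds determine, to first order, the packet length needed for state estimation via these channels (Theorem~\ref{thm:est}). We are not aware of an earlier example of a fixed finite-state erasure channel with $C_0<C_{0f}$ over every alphabet.

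The converses use the code--anticode inequality \cite{delsarte}. Each piece of our anticodes is a product of free coordinates and a Hamming ball, the extremal shape in the diametric theorem of Ahlswede and Khachatrian \cite{ak}. The new point is that a fixed machine can postpone erasures for a time that grows with $q$, so that such pieces can be repeated indefinitely.

Throughout, $\log$ is in base $q$, and rates are in $q$-ary symbols per channel use. The fractional part of $x$ is $\{x\}$. A \emph{window} is a set of consecutive times, and the \emph{support} of a word is the set of its nonzero positions.

\section{Worst-Case Channel Models}

An erasure \emph{pattern} is a binary word, in which $1$ marks an erased symbol and $0$ a symbol received intact. The receiver sees the pattern, and the sender does not.

\begin{defi}[Finite-state erasure channels \cite{tac}]\label{def:fs}
Let a strongly connected directed graph on a finite state set $\mathcal S$ have edges labelled $0$ or $1$, with different labels on the edges leaving any one state. The patterns of the channel are the label sequences of walks from any initial state. The largest fraction of $1$-edges on a cycle is denoted by $\tau$.
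\end{defi}

The $(n,d)$ non-stochastic sliding-window erasure (NSE) channel of \cite{source} is of this type, with $\tau=d/n$. The next model imposes such a constraint at all window lengths at once.

\begin{defi}[All-window channels]\label{def:awe}
Let $0<\delta<1$ and $B\ge1$. A channel is \emph{$(\delta,B)$ all-window erasure (AWE)} if its patterns are those with at most $\delta n+B$ erasures in each window of length $n$, for all $n\ge1$. It is \emph{$(\delta,B)$ all-window symmetric (AWS)} if the same limit applies to arbitrary symbol substitutions, whose locations the receiver does not see.
\end{defi}

This is the leaky-bucket constraint of network calculus \cite{cruz}. It also serves to limit the duration of denial-of-service attacks on control loops \cite{dos}.

For rational $\delta$, the AWE channel satisfies Def.~\ref{def:fs} with $\tau=\delta$. Its state is a backlog $z\le B$, which the label $v$ updates to $\max(0,z+v-\delta)$. Only states reachable from $z=0$ are kept. For example, the $(1/2,3)$ AWE channel has the seven states $0,\frac12,\dots,3$.

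The last model is assembled from three words of length four, called \emph{cells}:
\[
\mathsf I=0101,\qquad \mathsf E=1101,\qquad \mathsf R=0001 .
\]
Compared with $\mathsf I$, the cell $\mathsf E$ has one extra erasure, and $\mathsf R$ repays one.

\begin{defi}[Credit channels]\label{def:credit}
Let $j\ge1$ and $k\ge2j$. A \emph{round} is a finite string of cells $\mathsf I$ and $\mathsf E$, with at most two cells $\mathsf E$ in each residue class of cell indices modulo $j$, followed by $k$ cells $\mathsf R$. The patterns of the \emph{$(j,k)$ credit channel} are the contiguous subwords of concatenations of rounds. Its \emph{exponent} is $\alpha=k/j-1$.
\end{defi}

Every rational $\alpha\ge1$ arises in this way. A machine for this channel stores the position within the cell, the cell index modulo $j$, the $j$ counts of cells $\mathsf E$, and the count of cells $\mathsf R$. Completing the round resets it, so it is strongly connected. At most half of each round is erased, and $\mathsf I$ can be repeated freely. Hence $\tau=1/2$.

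Two input words are \emph{confusable} if they can produce the same output. On an erasure channel, this means that a single pattern erases all the positions where they differ. Such a set of positions is called \emph{admissible}. Let $M(N)$ be the largest size of a code of length $N$ with no confusable pair. Subwords of patterns are patterns, so codes can be concatenated, and
\begin{align}
C_0=\sup_N\frac{\log M(N)}{N}=\lim_{N\to\infty}\frac{\log M(N)}{N}. \label{c0}
\end{align}
For a finite-state erasure channel, the \emph{feedback gap} is
\[
\Delta(q):=C_{0f}-C_0=1-\tau-C_0,
\]
regarded as a function of $q$ with the machine fixed.

\section{Upper Bounds using Anticodes}

Identify the alphabet with $\mathbb Z_q$. For all the channels above, whether two words are confusable depends only on their difference. An \emph{anticode} is a set of pairwise confusable words. The following inequality is standard \cite{delsarte}.

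\begin{lem}\label{lem:anti}
If $\mathcal A\subseteq\mathbb Z_q^N$ is an anticode, then $M(N)\le q^N/|\mathcal A|$.
\end{lem}
\begin{proof}
Let $c,c'$ be codewords and $a,a'\in\mathcal A$. If $c+a=c'+a'$, then $c-c'=a'-a$, so $c$ and $c'$ are confusable and hence equal. The translates $c+\mathcal A$ are thus disjoint.
\end{proof}

The words supported on one worst-case pattern form an anticode, which gives $C_0\le1-\tau$. The next two results use larger anticodes.

\begin{thm}[AWE converse]\label{thm:awe}
Let $B\ge3$. For every integer $q\ge2$, the $(\delta,B)$ AWE channel satisfies
\begin{align}
C_0\le 1-\delta-\frac{\delta(1-\delta)}{(4q+1)\log_2q}. \label{aweup}
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:awe}.
\end{proof}

\begin{thm}[Credit channel converse]\label{thm:creditup}
For every integer $q\ge2$, a credit channel with exponent $\alpha$ satisfies
\begin{align}
C_0\le\frac12-\frac{1}{24\,q^{\alpha}\log_2q}. \label{creditup}
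\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:creditup}.
\end{proof}

\textbf{Remarks:} Neither bound assumes linearity or limits the block length. The mechanism is that the channel can hold two erasures in reserve while continuing to erase at its full average rate. If they may fall on any two of $L$ positions, they cost the code a factor of at least $1+L(q-1)$. Saving them up returns only a factor $q^2$. The channel therefore gains by waiting for about $q$ steps, and it needs no additional states to wait.

The example can also be placed in the finite-memory class of \cite[Def.~3]{source}. For rational $\delta$, let each erasure symbol display the new backlog. Since $\lceil B/\delta\rceil$ clean transmissions empty the backlog, a bounded number of past outputs then determines the state. The confusable pairs, and hence $C_0$, are unchanged.

\section{Lower Bounds using Algebraic Codes}

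\subsection{General and AWE channels}

The first bound replaces the greedy codes of \cite{source,tac} by MDS codes.

\begin{prop}\label{prop:rs}
Let $q$ be a prime power. Every finite-state erasure channel has $\Delta(q)\le|\mathcal S|/q$. Every $(\delta,B)$ AWE channel has $C_0\ge1-\delta-B/q$.
\end{prop}
\begin{proof}
A walk splits into cycles and a path with fewer than $|\mathcal S|$ edges. A pattern of length $q$ thus has at most $r=\lfloor\tau q+|\mathcal S|\rfloor$ erasures, as in \cite[Lemma~1]{tac}. If $r<q$, the Reed--Solomon code of length $q$ and dimension $q-r$ corrects them. Otherwise the claim is trivial. For the AWE channel, take $r=\lfloor\delta q+B\rfloor$.
\end{proof}

For the seven-state channel above and every prime power $q$, we obtain
\begin{align}
\frac{1}{4(4q+1)\log_2q}\le\Delta(q)\le\frac3q. \label{seven}
\end{align}
A loss occurs only if the allowance $B$ is large enough, as shown next.

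\begin{thm}[AWE channels with a small allowance]\label{thm:chain}
Let $1\le B<2$. For all sufficiently large prime powers $q$, the $(\delta,B)$ AWE channel has $C_0=1-\delta$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\subsection{Credit channels}

A credit channel mostly erases alternate symbols, but the sender does not know whether these are the even or the odd ones. Each half of the codeword must therefore act as a set of checks for the other half. Both roles can be arranged with no loss of rate (Lemma~\ref{lem:phase}), which leads to the following bound.

\begin{thm}[Credit channel achievability]\label{thm:creditlow}
If $q$ is a power of two, a credit channel with exponent $\alpha$ satisfies
\begin{align}
C_0\ge\frac12-\frac{2(\alpha+1)}{q^{\alpha}}. \label{creditlow}
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:creditlow}.
\end{proof}

\textbf{Remarks:} By \eqref{creditup} and \eqref{creditlow}, $\Delta(q)=q^{-\alpha+o(1)}$ along the powers of two. Thus every rational decay exponent $\alpha\ge1$ occurs. By Proposition~\ref{prop:rs}, no exponent below $1$ does.

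\subsection{Single-window and symmetric channels}

The same arguments apply to the NSE channel, where the gap does close, and to substitution errors.

\begin{prop}\label{prop:nse}
Let $2\le d<n$. The $(n,d)$ NSE channel has $\Delta(q)=0$ for prime powers $q\ge n$. It has $\Delta(q)>0$ for all integers $q\ge2$ with $11\,q\ln q\le n-d+2$.
\end{prop}

\begin{prop}\label{prop:aws}
Let $\delta<1/2$ and $B\ge2$. The $(\delta,B)$ AWS channel satisfies
\[
\frac{2\delta(1-2\delta)}{(4q+1)\log_2q}\le1-2\delta-C_0\le\frac{2B}{q}.
\]
The left inequality holds for all $q\ge2$, and the right one for prime powers.
\end{prop}
\begin{proof}
See Appendix~\ref{app:other} for both propositions.
\end{proof}

\section{State Estimation over Finite-State Erasure Channels}

Consider the linear time-invariant system
\begin{align*}
X(t+1)&=AX(t)+V(t),\\
Y(t)&=CX(t)+W(t),
\end{align*}
under conditions A1--A5 of \cite{source,tac}. These require that $(C,A)$ be observable and that $A$ have an eigenvalue outside the unit circle. The initial state and the disturbances are bounded, and they are unrelated to each other and to the channel pattern. Zero disturbances are possible. The topological entropy of the system is $h_{lin}=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $A$.

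The measurements are coded and sent without channel feedback. We use the following result \cite[Theorem~2]{tac}: over a finite-state channel with $C_0>0$, uniformly bounded estimation errors are achievable if $h_{lin}<C_0$, and only if $h_{lin}\le C_0$.

Fix a finite-state erasure channel with $\tau<1$, and let each symbol be a packet of $m$ bits, so that $q=2^m$. For $0<\epsilon<1-\tau$, let $m(\epsilon)$ be the least $m\ge1$ for which every such system with $h_{lin}<1-\tau-\epsilon$ can be estimated with uniformly bounded errors.

\begin{thm}[Packet length for bounded estimation errors]\label{thm:est}
For every such channel,
\begin{align}
m(\epsilon)\le\lceil\log_2(|\mathcal S|/\epsilon)\rceil. \label{mgen}
\end{align}
For a credit channel with exponent $\alpha$, as $\epsilon\to0$,
\begin{align}
-\log_2\log_2\tfrac1\epsilon-O(1)\le\alpha\,m(\epsilon)-\log_2\tfrac1\epsilon\le O(1). \label{mtight}
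\end{align}
For an AWE channel with rational $\delta$ and $B\ge3$, \eqref{mtight} holds with $\alpha=1$. On these AWE and credit channels, for every $q$, some scalar system with $h_{lin}<1-\tau$ cannot be estimated with uniformly bounded errors.
\end{thm}
\begin{proof}
A repetition code longer than $|\mathcal S|/(1-\tau)$ is never wholly erased, so $C_0>0$. Scalar systems realize every positive value of $h_{lin}$. The cited theorem then shows that $m(\epsilon)$ is the least $m$ with $\Delta(2^m)\le\epsilon$. It also gives the last claim, since $\Delta(q)>0$ by Theorems~\ref{thm:awe} and~\ref{thm:creditup}.

Proposition~\ref{prop:rs} gives \eqref{mgen}. Together with Theorem~\ref{thm:creditlow}, it gives the right side of \eqref{mtight}. At $m=m(\epsilon)$, Theorems~\ref{thm:awe} and~\ref{thm:creditup} give $m2^{\alpha m}\ge c/\epsilon$, where $c>0$ depends only on the channel. Since $m=O(\log_2(1/\epsilon))$, the left side follows.
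\end{proof}

\textbf{Remarks:} The condition $h_{lin}+h_{ch}<1-\tau$ of \cite{source,tac} gives the same guarantee only when $m\ge(\log_2\lambda)/\epsilon$. By \eqref{mgen}, exponentially shorter packets suffice. By \eqref{mtight}, the leading term of \eqref{mgen} cannot be reduced in general.

\section{Conclusion}

The entropy term in the zero-error capacity bound for finite-state erasure channels was examined for large alphabets. For prime powers $q$, it can be replaced by a term of order $1/q$, but in general not by one of smaller order than $1/(q\ln q)$. Every rational decay exponent from $1$ upwards was realized along the powers of two. The logarithmic factor in \eqref{seven} remains unresolved. So does the exact allowance, between $2$ and $3$, at which the AWE gap becomes permanent.

\appendices

\section{Proof of Theorem \ref{thm:awe} (AWE converse)}\label{app:awe}

Let
\[
P=\{i\ge0:\lfloor\delta(i+1)\rfloor>\lfloor\delta i\rfloor\}.
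\]
By telescoping, $|P\cap[0,N)|=\lfloor\delta N\rfloor$, and every window $J$ of length $n$ satisfies
\begin{align}
\delta n-1<|P\cap J|<\delta n+1. \label{bal}
\end{align}

Put $L=4q$. Starting at time $0$, divide time alternately into \emph{active} and \emph{quiet} intervals. An active interval ends as soon as it contains $L$ positions outside $P$. A quiet interval ends as soon as it contains two positions of $P$. By \eqref{bal}, their lengths are less than $(L+1)/(1-\delta)$ and $3/\delta$, respectively. If the first $R$ pairs of intervals have total length $N$, then
\begin{align}
\frac NR\le\frac{4q+1}{1-\delta}+\frac3\delta\le\frac{4q+1}{\delta(1-\delta)}. \label{len}
\end{align}

Let $\mathcal A\subseteq\mathbb Z_q^N$ consist of the words that vanish on every quiet interval and have, in each active interval, at most one nonzero entry outside $P$. The entries on $P$ within active intervals are arbitrary.

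Suppose that two words of $\mathcal A$ differ exactly on the set $D$. Then $D$ avoids the quiet intervals, and it has at most two positions outside $P$ in each active interval. Consider a window $J$ of length $n$ that meets $a\ge1$ active intervals. It contains the $a-1$ quiet intervals between them. Each of these holds two positions of $P$ that are not in $D$. Therefore
\begin{align}
|D\cap J|\le|P\cap J|+2a-2(a-1)<\delta n+3. \label{dcount}
\end{align}
A window that meets no active interval misses $D$. Hence $D$ is admissible, and $\mathcal A$ is an anticode.

Since $1+L(q-1)=(2q-1)^2\ge2q^2$,
\[
|\mathcal A|=q^{\lfloor\delta N\rfloor-2R}\big(1+L(q-1)\big)^R\ge q^{\lfloor\delta N\rfloor}\,2^R .
\]
Lemma~\ref{lem:anti} now gives
\[
\frac{\log M(N)}{N}\le1-\frac{\lfloor\delta N\rfloor}{N}-\frac{R}{N\log_2q}.
\]
Letting $R\to\infty$ and using \eqref{c0} and \eqref{len} yields \eqref{aweup}.

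\section{Proof of Theorem \ref{thm:creditup} (Credit channel converse)}\label{app:creditup}

Put $L=\lceil4q^\alpha\rceil$. Consider a block of $jL+k$ cells, of length $N_0=4(jL+k)$. Let $\mathcal A$ consist of the following words.
\begin{itemize}
\item In the first $jL$ cells, the second and fourth entries are arbitrary and the third is zero.
\item Among those cells, each residue class modulo $j$ has at most one nonzero first entry.
\item In the last $k$ cells, the fourth entry is arbitrary and the others are zero.
\end{itemize}
Two such words differ in at most two first entries per residue class. All their differences are therefore erased by a single round of length $N_0$. Rounds can be concatenated, so $\mathcal A^R$ is an anticode of length $RN_0$ for every $R$.

We have $1+L(q-1)\ge Lq/2\ge2q^{\alpha+1}=2q^{k/j}$. Thus
\[
|\mathcal A|=q^{2jL+k}\big(1+L(q-1)\big)^j\ge2^j\,q^{N_0/2}.
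\]
Since $\alpha+2\le2^{\alpha+1}\le2q^\alpha$, we also have
\[
N_0=4j(L+\alpha+1)\le4j(4q^\alpha+\alpha+2)\le24\,jq^\alpha .
\]
By Lemma~\ref{lem:anti} and \eqref{c0}, $C_0\le\frac12-j/(N_0\log_2q)$. This implies \eqref{creditup}.

\section{Proof of Theorem \ref{thm:chain} (Small allowance)}\label{app:chain}

By \eqref{bal}, the set $P$ is admissible, so $C_0\le1-\delta$. For the reverse inequality, Reed--Solomon blocks are chained through one shared check, in the manner of partial-unit-memory codes \cite{lauer}.

The integers $n\ge0$ with $\{\delta n\}<2-B$ have bounded gaps. For rational $\delta$, they include the multiples of the denominator. For irrational $\delta$, this follows from the minimality of the rotation by $\delta$. Hence there are a constant $\Lambda$ and times $0=n_0<n_1<\cdots$ such that
\[
\{\delta n_i\}<2-B,\qquad 1/\delta\le n_i-n_{i-1}\le\Lambda .
\]
Call $[n_{i-1},n_i)$ the $i$-th block, and put $r_i=\lfloor\delta n_i\rfloor-\lfloor\delta n_{i-1}\rfloor\ge1$.

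Let $q>\Lambda$ be a prime power. Give the positions $p$ of each block distinct nonzero labels $\beta_p\in\mathbb F_q$. For a word $c$ made of $R$ blocks, define
\[
S_{i,l}=\sum_{n_{i-1}\le p<n_i}c_p\,\beta_p^{\,l},\qquad 0\le l\le r_i .
\]
The code consists of the words satisfying
\begin{align*}
&S_{i,l}=0\quad(1\le i\le R,\ 0<l<r_i),\\
&S_{i,r_i}=S_{i+1,0}\quad(1\le i<R),\qquad S_{1,0}=S_{R,r_R}=0 .
\end{align*}
These are $\lfloor\delta n_R\rfloor+1$ linear equations, so the rate is at least $1-\delta-1/n_R$.

Let $c$ be a nonzero codeword, and let blocks $a,\dots,b$ be a maximal run of consecutive blocks on each of which $c$ is nonzero. Maximality and the equations give $S_{a,0}=S_{b,r_b}=0$. By the Vandermonde determinant, a nonzero block on which $S_{i,l}$ vanishes for $w$ consecutive values of $l$ has weight at least $w+1$. Every block in the run has $r_i-1$ such values. Block $a$ has the further value $l=0$, and block $b$ has the further value $l=r_b$; if $a=b$, that block has both. The run therefore has weight at least $\sum_{i=a}^br_i+2$.

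On the other hand, the number of erasures in the run is at most
\begin{align*}
\delta(n_b-n_{a-1})+B&=\sum_{i=a}^br_i+\{\delta n_b\}-\{\delta n_{a-1}\}+B\\
&<\sum_{i=a}^br_i+2 .
\end{align*}
Thus no nonzero codeword has admissible support. The code is linear, so it has no confusable pair. Letting $R\to\infty$ completes the proof.

\section{Proof of Theorem \ref{thm:creditlow} (Credit channel achievability)}\label{app:creditlow}

Let $q=2^m$, and identify the alphabet with $\mathcal X=\mathbb F_2^m$. In this appendix, \emph{linear} means linear over $\mathbb F_2$. The first step handles the unknown phase of the pattern.

\begin{lem}\label{lem:phase}
Let $N$ be even, and let linear maps $K(i',i):\mathcal X\to\mathcal X$ be given for $0\le i<i'<N$. There is a linear code $\mathcal D\subseteq\mathcal X^N$ of size $q^{N/2}$ with the following properties.
\begin{itemize}
\item[(a)] A word of $\mathcal D$ that vanishes at all even positions, or at all odd positions, is zero.
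\item[(b)] There are linear maps $\Gamma(i',i)$ such that, for all $c\in\mathcal D$ and all $i'$,
\[
c_{i'}=\sum_{i\le i'+1,\ i\not\equiv i'\ (\mathrm{mod}\ 2)}\Gamma(i',i)\,c_i .
\]
Moreover, $\Gamma(i',i)=K(i',i)$ whenever $i'-i\ge5$ and $i'-i\equiv1\pmod4$.
\end{itemize}
\end{lem}
\begin{proof}
Consider lower triangular matrices $G$ and $H$ of order $N/2$, whose entries are linear maps on $\mathcal X$ and whose diagonal entries are the identity. They are mutually inverse exactly when, for all $t>s$,
\[
G(t,s)+H(t,s)+\sum_{s<r<t}G(t,r)H(r,s)=0 .
\]
The sum involves only entries closer to the diagonal. By induction on $t-s$, either one of $G(t,s)$ and $H(t,s)$ may be chosen freely, and the other is then determined. Choose
\begin{align*}
G(t,s)&=K(2t+1,2s)&&\text{if $t-s$ is even},\\
H(t,s)&=K(2t,2s+1)&&\text{if $t-s$ is odd}.
\end{align*}
Define $\mathcal D$ by either of the equivalent systems
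\[
c_{2t+1}=\sum_{s\le t}G(t,s)\,c_{2s},\qquad c_{2t}=\sum_{s\le t}H(t,s)\,c_{2s+1}.
\]
This gives the size of $\mathcal D$, property (a), and the formula in (b). In the first system, $i'-i=2(t-s)+1$, which is $1$ modulo $4$ exactly when $t-s$ is even. In the second, $i'-i=2(t-s)-1$, which is $1$ modulo $4$ exactly when $t-s$ is odd. If also $i'-i\ge5$, then $t>s$, so the entry is one of those chosen above.
\end{proof}

\emph{1) Construction:} Let $b=\lfloor\alpha m\rfloor\ge m$, and regard $\mathcal X$ as a subspace of the field $\mathbb F=\mathbb F_{2^b}$. List the elements of $\mathbb F$ as $\theta_0,\dots,\theta_{2^b-1}$. Since $j(m+b)\le km$, there is a linear injection
\[
\iota:(\mathcal X\times\mathbb F)^j\to\mathcal X^k .
\]
Put $N=4j2^b$. For $0\le i<N$, write $\lfloor i/4\rfloor=ju+r$ with $0\le r<j$, and call $r$ the \emph{track} of $i$. Let $V_i:\mathcal X\to\mathcal X^k$ send $x$ to the image under $\iota$ of the tuple with $(x,\theta_ux)$ in slot $r$ and zeros elsewhere. In each slot, this is the usual construction of a partial spread \cite{spread}.

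Let $T$ be a nonempty set of positions, all congruent modulo $4$, with at most two on each track. Then
\begin{align}
\sum_{i\in T}V_i\,x_i\ne0\quad\text{whenever all }x_i\ne0. \label{indep}
\end{align}
Indeed, a track with one position contributes a nonzero slot. Two positions on one track have indices $u\ne u'$, and they contribute $(x+x',\theta_ux+\theta_{u'}x')$. This vanishes only if $x=x'$ and $(\theta_u+\theta_{u'})x=0$, that is, only if $x=x'=0$.

Let $\pi_0,\dots,\pi_{k-1}$ be the coordinate projections of $\mathcal X^k$. Apply Lemma~\ref{lem:phase} with
\[
K(i',i)=\pi_{\lfloor i'/4\rfloor\bmod k}\circ V_i .
\]
Let $\mathcal F$ be the set of $c\in\mathcal D$ that also satisfy
\begin{align}
\sum_{i\equiv\phi\ (\mathrm{mod}\ 4)}V_i\,c_i=0,\qquad\phi=0,1,2,3. \label{term}
\end{align}
Then $|\mathcal F|\ge q^{N/2-4k}$. The rate of $\mathcal F$ is therefore at least
\[
\frac12-\frac{4k}{N}=\frac12-\frac{\alpha+1}{2^b}\ge\frac12-\frac{2(\alpha+1)}{q^\alpha}.
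\]

\emph{2) Zero decoding errors:} Suppose that some pattern erases the support of a nonzero $c\in\mathcal F$. Extend the pattern to a concatenation of rounds. Let its cells begin at the positions congruent to $\phi$ modulo $4$.

Among the positions with the parity of $\phi$, only the first positions of cells $\mathsf E$ are erased. By (a), $c$ is nonzero at one of them. Take the earliest round in which this occurs, and let $T$ be the set of such positions in that round. By Def.~\ref{def:credit}, $T$ has at most two positions on each track. Hence \eqref{indep} gives
\[
\sigma:=\sum_{i\in T}V_i\,c_i\ne0 .
\]

If this round extends beyond position $N-1$, then $T$ is the whole support of $c$ in the class $\phi$ modulo $4$. This contradicts \eqref{term}.

Otherwise, the $k$ cells $\mathsf R$ of the round lie within the block. Let $i'$ be the second position of one of them. The nonzero entries $c_i$ in the sum in (b) are exactly those with $i\in T$. Each of them has $i'-i\ge5$ and $i'-i\equiv1\pmod4$. Thus
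\[
c_{i'}=\pi_{\lfloor i'/4\rfloor\bmod k}(\sigma).
\]
The position $i'$ is not erased, so $c_{i'}=0$. As $i'$ ranges over these $k$ consecutive cells, $\lfloor i'/4\rfloor$ takes every residue modulo $k$. Hence $\sigma=0$, which is again a contradiction.

The linear code $\mathcal F$ therefore has no confusable pair, and \eqref{c0} gives \eqref{creditlow}.

\section{Proofs of Propositions \ref{prop:nse} and \ref{prop:aws} (NSE and AWS channels)}\label{app:other}

\emph{1) NSE channel:} For a prime power $q\ge n$, the Reed--Solomon code of length $n$ and dimension $n-d$ attains the rate $1-d/n$.

For the converse, put $n'=n-d+2$. Call the positions in $d-2$ fixed residue classes modulo $n$ \emph{free}, and list the other positions in order. Every window of length $n$ contains $d-2$ free positions and $n'$ consecutive positions of the list. Divide the list alternately into \emph{zones} of $3q$ positions and gaps of $n'$ positions. Then a window meets at most one zone.

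Consider the words that are arbitrary on the free positions, vanish on the gaps, and have at most one nonzero entry in each zone. Two of them differ in at most $d$ places per window, so they form an anticode. Its asymptotic rate is
\[
\frac{d-2}{n}+\frac{n'}{n}\cdot\frac{2+\log\gamma}{n'+3q},\qquad\gamma=\frac{1+3q(q-1)}{q^2}\ge\frac74 .
\]
This exceeds $d/n$ when $n'\ln\gamma>6q\ln q$. That holds if $n'\ge11\,q\ln q$, since $11\ln(7/4)>6$. Lemma~\ref{lem:anti} then gives $\Delta(q)>0$.

\emph{2) AWS channel:} Two words are confusable exactly when the set $D$ on which they differ is a union of two sets that each obey the $(\delta,B)$ constraint. Any such $D$ obeys the $(2\delta,2B)$ constraint. Proposition~\ref{prop:rs} thus gives the right inequality.

For the left one, use the anticode of Appendix~\ref{app:awe} with $2\delta$ in place of $\delta$. By \eqref{dcount}, the set $D$ for two of its words has fewer than $2\delta n+3$ elements in each window of length $n$. Assign the elements of $D$, in increasing order, alternately to two sets. Each set has fewer than $(2\delta n+4)/2\le\delta n+B$ elements in such a window. The same words therefore form an anticode for the AWS channel, and the count in Appendix~\ref{app:awe} completes the proof.

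\end{document}
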